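# Exact bidualization of sparse quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract** The sparse envelope function is the biconjugate of $\frac12\|x\|_2^2$ restricted to $k$-sparse vectors. Its value and proximal mapping can be computed exactly in linear time. We determine which quadratic forms $\frac12x^TQx$ can replace the squared Euclidean norm in this statement. Let $2\le k\le n-2$, and let $Q$ be a correlation matrix whose principal submatrices of order $k+1$ are nonsingular. Suppose that, up to signs, $n-1$ variables share a correlation $\rho\ge0$ and the remaining variable has a common correlation $\sigma\in[0,\rho]$ with them. Then the envelope is piecewise linear-quadratic, and its value and proximal mapping take $O(n)$ operations. For every other $Q$, neither can be computed by finitely many arithmetic operations and comparisons.

**Keywords** Biconjugate · Sparse envelope · Proximal mapping · Four-point condition · Linear-time algorithm

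## 1 Introduction

This paper concerns the function

$$s_{k,Q}(x)=\begin{cases}\frac12x^TQx,&\|x\|_0\le k,\\ \infty,&\text{otherwise},\end{cases}$$

on $\mathbb R^n$, where $\|x\|_0$ is the number of nonzero entries of $x$. We assume throughout that $2\le k\le n-2$, that $Q\succeq0$, and that all principal submatrices of $Q$ of order $k+1$ are nonsingular. Rescaling the variables preserves sparsity, so the main results are stated for *correlation matrices*, meaning those with unit diagonal.

### 1.1 Prototype examples

**(I) Best subset selection** Let $A$ have unit columns, any $k+1$ of which are independent. Minimizing $\frac12\|Ax-d\|_2^2$ over $k$-sparse vectors amounts to minimizing $s_{k,Q}(x)-d^TAx$ with $Q=A^TA$. The case $Q=I$ corresponds to uncorrelated features.

**(II) Sparse portfolios** If $Q$ is the correlation matrix of $n$ assets and positions are measured in units of volatility, then $2s_{k,Q}$ is the variance of a portfolio with at most $k$ positions. A classical choice is the constant correlation model $Q=(1-\rho)I+\rho ee^T$ [11], where $e$ is the all-ones vector.

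### 1.2 Convexifying $s_{k,Q}$

The largest convex minorant of $s_{k,Q}$ is its biconjugate $\mathcal S_{k,Q}=s_{k,Q}^{**}$. For $Q=I$ it is the sparse envelope function $\mathcal S_k$ of Beck and Refael [4], which is half the squared $k$-support norm [1]. They compute its value and proximal mapping in expected linear time. Their method is exact, because the equations that it solves turn out to be piecewise linear. We ask for which matrices $Q$ such an exact computation is possible.

By a *rational algorithm* we mean one that uses finitely many real constants, the four arithmetic operations, comparisons and possibly random choices from finite sets, and that stops on every input. The constants may depend on $Q$, $k$ and the proximal parameter.

**Definition 1.1** A matrix of order at least 4 is *nearly equicorrelated* if, after permuting the coordinates and changing the signs of some of them, it equals

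$$\begin{pmatrix}(1-\rho)I+\rho ee^T&\sigma e\\ \sigma e^T&1\end{pmatrix},\qquad 0\le\sigma\le\rho<1.$$

The answer is a dichotomy whose criterion does not involve $k$ (Theorems 3.1 and 4.1).

- If $Q$ is nearly equicorrelated, then the value and the proximal mapping of $\mathcal S_{k,Q}$ are computed by a rational algorithm in $O(n)$ operations.
- For any other correlation matrix, no rational algorithm computes either of them, whatever its running time.

In Sect. 2 we show that exact computation is possible precisely when exchanging one index at a time suffices to recognize a best support. Section 3 classifies the matrices with this property. Section 4 constructs the linear-time algorithm, and Sect. 5 applies it to sparse least squares.

For $Q\succ0$, the function $\sqrt{2\mathcal S_{k,Q}}$ is one of the coordinate-$k$ norms of Chancelier and De Lara [9]. Kim, Tawarmalani and Richard [13] give a formula for the sparse convexification of any sign- and permutation-invariant norm. Among quadratic forms, this covers only multiples of $\|x\|_2^2$; under permutation invariance alone they obtain extended formulations. Wei, Atamtürk, Gómez and Küçükyavuz [17] describe the convex hull for general $Q\succ0$ by a semidefinite constraint and a polytope with exponentially many vertices. Ranking rules for constant correlation portfolios [11, 16] solve the portfolio problem itself and do not give the envelope. To our knowledge, both the classification and the linear-time algorithm for $\rho>0$ are new.

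**Notation** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and we abbreviate $s_{k,Q}$ and $\mathcal S_{k,Q}$ to $s$ and $\mathcal S$. Subvectors and principal submatrices are denoted by $y_S$ and $Q_S$, and $Q/R$ is the Schur complement of $Q_R$. The sets $S+j$ and $S-i$ are obtained by adding and removing an index. A function is *piecewise linear-quadratic* (PLQ) if $\mathbb R^n$ is a finite union of polyhedra on each of which it is a polynomial of degree at most two. Finally, $\operatorname{prox}_f(x)=\operatorname{argmin}_w\{f(w)+\frac12\|w-x\|_2^2\}$.

## 2 Exact computation and swaps

### 2.1 The conjugate function

For $|S|\le k$, let $v^S=v^S(y)$ be the vector equal to $Q_S^{-1}y_S$ on $S$ and to zero elsewhere, and put

$$F_S(y)=y_S^TQ_S^{-1}y_S=\max\{2y^Tu-u^TQu:\operatorname{supp}u\subseteq S\}.$$

A *support* is a set of exactly $k$ indices. It is *optimal* for $y$ if it maximizes $F_S(y)$ among supports. Then

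$$s^*(y)=\tfrac12\max_{|S|=k}F_S(y),\qquad \partial s^*(y)=\operatorname{conv}\{v^S(y):S\text{ optimal for }y\}.\tag{2.1}$$

We use two standard identities. If $S$ is the disjoint union of $R$ and $A$, and we put $M=Q/R$ and $\bar y=y-Qv^R(y)$, then

$$F_S(y)=F_R(y)+\bar y_A^TM_A^{-1}\bar y_A,\qquad v^S_A=M_A^{-1}\bar y_A.\tag{2.2}$$

Also, for any vector $v$,

$$F_T(Qv)=v^TQv-\min\{(u-v)^TQ(u-v):\operatorname{supp}u\subseteq T\}.\tag{2.3}$$

The minimum in (2.3) is nonnegative. It is zero if $\operatorname{supp}v\subseteq T$, and positive if exactly one index of $\operatorname{supp}v$ lies outside $T$.

Supports $S,T$ are *adjacent* if $|S\setminus T|=1$. Local optimality under such exchanges is a familiar notion [3, 12].

**Definition 2.1** A support $S$ is *swap-optimal* for $y$ if $F_S(y)\ge F_T(y)$ for all adjacent $T$, and *strictly* so if all these inequalities are strict. The pair $(y,S)$ is a *trap* if $S$ is strictly swap-optimal but not optimal.

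Traps persist under small perturbations of $y$. Their existence is unaffected by permuting the coordinates or multiplying them by nonzero scalars.

**Lemma 2.1** *Let $S$ be swap-optimal for $y$, and let $v=v^S(y)$.*

*(a) If $v_i=0$ for some $i\in S$, then $y=Qv$, and $S$ is optimal but not strictly swap-optimal.*

*(b) Otherwise, $S$ is strictly swap-optimal at $(1-\theta)Qv+\theta y$ for all $\theta\in[0,1)$.*

*Proof* (a) For $R=S-i$ we have $v^R=v$ and $F_R(y)=F_S(y)$. For $j\notin S$, swap-optimality and (2.2) give $F_{R+j}(y)=F_S(y)$ and $(y-Qv)_j=0$. Thus $y=Qv$, and $S$ is optimal by (2.3).

(b) The function $F_S$ is constant on the segment. For adjacent $T$, the convex function $F_T$ is below this constant at $\theta=0$ by (2.3), and does not exceed it at $\theta=1$. □

In case (b) we call $S$ *nondegenerate*.

**Lemma 2.2** *If $Q$ has no traps, then every swap-optimal support is optimal, $\mathcal S$ is PLQ, and $\operatorname{prox}_{\lambda\mathcal S}$ is piecewise linear for all $\lambda>0$.*

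*Proof* The first claim follows from Lemma 2.1 by letting $\theta\to1$. For adjacent $S,T$, identity (2.2) writes $F_S-F_T$ as a difference of two squares of linear forms. Hence the set where $S$ is swap-optimal is a finite union of polyhedral cones, and $s^*=\frac12F_S$ there. So $s^*$ is PLQ. The conjugate of a convex PLQ function is PLQ, and the proximal mapping of a convex PLQ function is piecewise linear [15, Theorem 11.14 and Proposition 12.30]. □

### 2.2 The effect of a trap

A trap forces a curved boundary between two pieces of $s^*$.

**Lemma 2.3** *If $Q$ has a trap, then some $y^0$ has exactly two optimal supports, and they are not adjacent.*

*Proof* Let $(y,S)$ be a trap and $v=v^S(y)$. For every support $T\ne S$, the form $u\mapsto F_S(Qu)-F_T(Qu)$ on vectors supported in $S$ is positive semidefinite and nonzero, by (2.3). After perturbing $y$, we may therefore assume that $S$ is the only optimal support for $Qv$. By Lemma 2.1, $S$ is strictly swap-optimal on a connected open neighborhood $O$ of the segment $[Qv,y]$.

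Let $T,T'$ be distinct supports, neither equal nor adjacent to $S$. By (2.2), the forms $F_S-F_T$ and $F_S-F_{T'}$ have rank at least four, so they are irreducible. They are not proportional. Otherwise one of $F_S,F_T,F_{T'}$ would be a proper convex combination of the other two, and would depend on more than $k$ variables. Their common zero set thus has dimension at most $n-2$.

Removing all these zero sets from $O$ leaves a connected dense subset. On it, $F_S-\max_{T\ne S}F_T$ takes both signs, and any zero of this function is a suitable $y^0$. □

**Theorem 2.1** *If $Q$ has a trap, then no rational algorithm computes $\mathcal S$, and for no $\lambda>0$ does a rational algorithm compute $\operatorname{prox}_{\lambda\mathcal S}$.*

*Proof* A rational algorithm has countably many computation paths, and along each path the output is a fixed rational function of the input.

Take $y^0$ and its optimal supports $S,T$ from Lemma 2.3. Put $R=S\cap T$, $A=S\setminus T$, $B=T\setminus S$ and $M=Q/R$, so that $|A|=|B|\ge2$. The function $f=\frac12\max\{F_S,F_T\}$ satisfies $f\le s^*$, with equality near $y^0$. In the notation of (2.2), $\bar y^0_A$ and $\bar y^0_B$ are nonzero, since otherwise every support containing $R$ would be optimal.

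*The value.* For $x$ supported in $S\cup T$, let $\alpha=(x_A^TM_Ax_A)^{1/2}$ and $\beta=(x_B^TM_Bx_B)^{1/2}$. We have $x^Ty=x^TQv^R+x_A^T\bar y_A+x_B^T\bar y_B$, so (2.2) gives

$$f^*(x)=\tfrac12F_R(Qx)+\tfrac12(\alpha+\beta)^2 .$$

When $\alpha,\beta>0$, the supremum defining $f^*(x)$ is attained at the point with

$$y_R=(Qx)_R,\qquad \bar y_A=\tfrac{\alpha+\beta}{\alpha}M_Ax_A,\qquad \bar y_B=\tfrac{\alpha+\beta}{\beta}M_Bx_B,$$

whose coordinates outside $S\cup T$ are those of $y^0$. For $x^0=\frac12(v^S(y^0)+v^T(y^0))$ we have $\alpha=\beta>0$, and this point is $y^0$. By continuity, $\mathcal S(x)=f^*(x)$ for all such $x$ near $x^0$.

Now move $x_A$ along a short segment through $x_A^0$, in a direction not parallel to $x^0_A$. On it, $\mathcal S$ is a polynomial plus $\beta\alpha$. Here $\beta>0$ is constant, and $\alpha^2$ is a polynomial of degree two without real roots. Each rational function agrees with $\alpha$ at only finitely many points, so countably many computation paths cannot cover the segment.

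*The proximal mapping.* Choose $i\in A$ with $v_i^S(y^0)\neq0$. Since $\nabla(F_S-F_T)=2(v^S-v^T)$, the set $\{F_S=F_T\}$ is a smooth hypersurface near $y^0$. For $y$ on it near $y^0$ and $|\theta|<1$, put

$$w=\tfrac{1+\theta}2v^S(y)+\tfrac{1-\theta}2v^T(y),\qquad x=w+\lambda y .$$

By (2.1), $w=\operatorname{prox}_{\lambda\mathcal S}(x)$. Thus $x$ determines $y=(x-w)/\lambda$ and $\theta=2w_i/v_i^S(y)-1$. By invariance of domain, these points $x$ fill an open set. On that set, a rational algorithm for $w$ would also give $\theta$.

We have $x=(H+\theta D)y$, where $D$ is the matrix of $\frac12(F_S-F_T)$ and $H+\theta D\succ0$ for $|\theta|<1$. Choose $P$ with $P^THP=I$ and $P^TDP=\operatorname{diag}(d_j)$, and put $\xi=P^Tx$. The equation $y^TDy=0$ becomes

$$\sum_j\frac{d_j\xi_j^2}{(1+\theta d_j)^2}=0 .$$

Multiplying by the least common denominator gives a polynomial equation $\Psi(\theta,\xi)=0$. At least two $d_j$ are positive and at least two are negative. So $\Psi$ has degree at least two in $\theta$, and as a quadratic form in $\xi$ over $\mathbb R(\theta)$ it has rank at least four. Its coefficients in $\mathbb R[\theta]$ have no common factor.

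By Gauss's lemma, $\Psi$ is irreducible in $\mathbb R[\theta,\xi]$, and hence has no root $\theta\in\mathbb R(\xi)$. Each rational function of $x$ therefore agrees with $\theta$ only on a null set. Countably many null sets cannot cover an open set. □

## 3 The matrices without traps

### 3.1 Reduction to four variables

**Lemma 3.1** *Suppose that $Q$ has no traps. If $R,J$ are disjoint, $|R|=k-2$ and $|J|=4$, then $(Q/R)_J$ has no traps at sparsity level 2.*

*Proof* The matrix $M=Q/R$ satisfies our standing assumptions at level 2. Suppose that $(y,S)$ is a trap for $M_J$, and let $v$ be $v^S(y)$ extended by zeros. Both entries of $v_S$ are nonzero by Lemma 2.1. Extend $y$ by $y_j=(Mv)_j$ for $j\notin R\cup J$. Then $y$ agrees with $Mv$ on each such $S+j$, so by (2.3) all new adjacent supports are strictly worse than $S$. This gives a trap for $M$.

Next let $\hat y=(0_R,y)+cQe_R$, where $e_R$ is the indicator vector of $R$. For a support $T\supseteq R$, identity (2.2) shows that $F_T(\hat y)$ is $c^2e_R^TQe_R$ plus the value of $T\setminus R$ for $(M,y)$. If $T$ misses exactly one index of $R$, then $F_T(\hat y)=c^2F_T(Qe_R)+O(c)$ with $F_T(Qe_R)<e_R^TQe_R$. So $(\hat y,R\cup S)$ is a trap for large $c$, a contradiction. □

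The next proof shows that the angles between the variables must satisfy the four-point condition of tree metrics [8], for every choice of signs. It combines the tight span of four points [10] with the description of $3\times3$ correlation matrices by angles [2].

**Lemma 3.2** *For $n=4$ and $k=2$, a correlation matrix without traps is nearly equicorrelated.*

*Proof* The numbers $\varphi_{ij}=\arccos Q_{ij}\in(0,\pi)$ are angles between unit vectors. They satisfy the triangle inequality, and each triangle has perimeter at most $2\pi$.

Suppose that $\varphi_{12}+\varphi_{34}$ exceeds both $\varphi_{13}+\varphi_{24}$ and $\varphi_{14}+\varphi_{23}$. We can then choose $\psi_1,\psi_3$ with

$$\varphi_{13}<\psi_1+\psi_3<\varphi_{12}+\varphi_{34}-\varphi_{24},\qquad \varphi_{14}-\varphi_{34}<\psi_1-\psi_3<\varphi_{12}-\varphi_{23}.$$

Put $\psi_2=\varphi_{12}-\psi_1$ and $\psi_4=\varphi_{34}-\psi_3$. The inequalities say that $\psi_i+\psi_j>\varphi_{ij}$ for the four cross pairs $i\in\{1,2\}$, $j\in\{3,4\}$. Together with the triangle inequality they give $|\psi_1-\psi_3|<\varphi_{13}$ and $\psi_1+\psi_3<\varphi_{12}+\varphi_{23}\le2\pi-\varphi_{13}$. By symmetry, every cross pair satisfies

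$$|\psi_i-\psi_j|<\varphi_{ij}<\psi_i+\psi_j<2\pi-\varphi_{ij}.$$

For $y_i=\cos\psi_i$ we have the identity

$$(1-Q_{ij}^2)\bigl(1-F_{\{i,j\}}(y)\bigr)=\bigl(\cos(\psi_i-\psi_j)-Q_{ij}\bigr)\bigl(Q_{ij}-\cos(\psi_i+\psi_j)\bigr).$$

Hence $F_{\{1,2\}}=F_{\{3,4\}}=1$, while every cross pair has value less than 1. Scaling $(y_3,y_4)$ up slightly produces a trap, a contradiction.

Put $g_{ij}=\arcsin Q_{ij}=\pi/2-\varphi_{ij}$. We have shown that the smallest of

$$g_{12}+g_{34},\qquad g_{13}+g_{24},\qquad g_{14}+g_{23}\tag{3.1}$$

occurs at least twice, and this remains true after any sign changes. Changing the signs of two of the coordinates $2,3,4$ negates any two chosen sums. Make a sum of largest modulus nonpositive and another sum nonnegative. Unless all three vanish, the third must equal the first. Since the nonnegative sum can be chosen in two ways, the three sums have a common modulus and a nonnegative product.

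We may thus assume that all sums in (3.1) equal some $\alpha\ge0$. Changing the sign of coordinate 1 shows that $g_{34}-g_{12}$, $g_{24}-g_{13}$ and $g_{23}-g_{14}$ have a common modulus $\beta$, and that an even number of them are negative. Consequently, three entries $g_{ij}$ with a common index equal $(\alpha-\beta)/2$, and the other three equal $(\alpha+\beta)/2$. If $\alpha<\beta$, change the sign of that common coordinate. The result has the required form. □

**Lemma 3.3** *If all $4\times4$ principal submatrices of a symmetric matrix $G$ of order at least 4 are nearly equicorrelated, then so is $G$.*

*Proof* The hypothesis gives two properties of the off-diagonal entries.

1. In every triple of indices, the three entries have a nonnegative product, and the two smallest moduli are equal.
2. Every four indices contain a triple whose three entries all have the largest modulus occurring among those four indices.

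Let $\rho$ be the largest off-diagonal modulus. By these properties we may assume that $G_{12}=G_{13}=G_{23}=\rho$. For $j\ge4$, property 1 gives $G_{1j}=G_{2j}=G_{3j}=:\sigma_j$, and we may assume that $\sigma_j\ge0$. For distinct $i,j\ge4$, property 2 applied to $\{1,2,i,j\}$ shows that one of $\sigma_i,\sigma_j$ is $\rho$. If $\sigma_i=\rho$, then the triple $\{1,i,j\}$ gives $G_{ij}=\sigma_j$. So at most one $\sigma_j$ is below $\rho$, and $G$ has the required form. □

**Lemma 3.4** *A correlation matrix without traps is nearly equicorrelated.*

*Proof* For a matrix $M$ with positive diagonal, let $\widehat M$ be its symmetric rescaling to unit diagonal. Let $a=(1,\dots,1,b)^T$ with $0\le b\le1$, and let $\gamma>-1$. The rescaling of $I+\gamma aa^T$ has off-diagonal entries

$$\frac{\gamma}{1+\gamma}\qquad\text{and}\qquad\frac{\gamma b}{\sqrt{(1+\gamma)(1+\gamma b^2)}}.\tag{3.2}$$

As $b$ goes from 0 to 1, the second moves monotonically from 0 to the first. So $\widehat M$ is nearly equicorrelated exactly when $M$ is $I+\gamma aa^T$ with $\gamma\ge0$, up to permuting and scaling coordinates. In particular, such an $M$ is positive definite. For $M\succ0$, the matrix $2I-\widehat M$ is nearly equicorrelated exactly when the same holds with $\gamma\le0$. By the Sherman–Morrison formula, inversion interchanges these two classes of positive definite matrices.

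By Lemmas 3.1–3.3, $Q/R$ is in the first class whenever $|R|=k-2$. Hence $Q\succ0$, and $(Q^{-1})_{[n]\setminus R}=(Q/R)^{-1}$ is in the second class. Every four indices avoid some such $R$, because $k\le n-2$. Lemma 3.3, applied to $2I-\widehat{Q^{-1}}$, puts $Q^{-1}$ in the second class. Therefore $Q$ is in the first. □

### 3.2 Nearly equicorrelated matrices

In view of (3.2), we now take

$$Q=I+\gamma aa^T,\qquad a=(1,\dots,1,b)^T,\qquad\gamma>0,\quad0\le b<1.\tag{3.3}$$

The cases $\gamma=0$ and $b=1$ are handled in the proofs of the theorems. We call the indices $i<n$ *ordinary*. Put $\kappa_S=1/\gamma+\|a_S\|_2^2$ and $t_S=a_S^Ty_S/\kappa_S$. Then $v_i^S=y_i-a_it_S$ for $i\in S$, and $a^Tv^S=t_S/\gamma$. For every real $m$ and every $i\notin R$,

$$\kappa_S(t_S-m)=\sum_{j\in S}a_j(y_j-a_jm)-\frac m\gamma,\tag{3.4}$$

$$F_{R+i}-F_R=\frac{\kappa_R}{\kappa_R+a_i^2}(y_i-a_it_R)^2.\tag{3.5}$$

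Let $S$ be a support, $r=y-t_Sa$, $i\in S$, $j\notin S$ and $R=S-i$. By (3.4), $t_R=t_S-a_ir_i/\kappa_R$. Substituting in (3.5), we find that $F_{R+j}\le F_S$ if and only if

$$|\kappa_Rr_j+a_ia_jr_i|\le\sqrt{(\kappa_R+a_i^2)(\kappa_R+a_j^2)}\;|r_i|,\tag{3.6}$$

and that the equality cases correspond. For ordinary $i,j$, this says that $r_j$ lies between $r_i$ and $-(1+2/\kappa_R)r_i$.

For a nondegenerate swap-optimal $S$, let $S^+$ and $S^-$ be the sets of its ordinary indices with $y_i>t_S$ and $y_i<t_S$, respectively. By the last observation, $S^+$ carries the $|S^+|$ largest ordinary entries of $y$, and $S^-$ carries the $|S^-|$ smallest.

**Lemma 3.5** *Assume (3.3), and let $S,T$ be nondegenerate and swap-optimal for $y$. Then the differences $d^\pm=|T^\pm|-|S^\pm|$ lie in $\{-1,0,1\}$. Moreover, some permutation of ordinary indices that fixes $y$ maps $T$ to a support equal or adjacent to $S$.*

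*Proof* Permutations of ordinary indices that fix $y$ preserve swap-optimality and $t_T$. We may therefore assume that $y_1\ge\dots\ge y_{n-1}$, that $S^+,T^+$ are initial segments of $[n-1]$, and that $S^-,T^-$ are final segments. Put $d^0=|T\cap\{n\}|-|S\cap\{n\}|$, so that $d^++d^-+d^0=0$. If $|d^\pm|\le1$, then at most one of these three numbers is positive, and $|T\setminus S|\le1$. It remains to prove the first claim.

Suppose that it fails. Exchanging $S$ with $T$ and $y$ with $-y$ as needed, assume that $-d^-\ge\max\{2,|d^+|\}$. Then $d^+\ge1$ and $d^0\ge0$. Let $h=\min S^-$ and $i=\min\{|T^+|,h\}\in T^+$. Write $y_i=m+\delta$ and $y_h=m-\delta$, where $\delta\ge0$. We claim that

$$\eta:=\kappa_S(t_S-m)+\delta\ge0,\qquad\eta+\delta>0,\qquad\kappa_T(t_T-m)\le\delta.\tag{3.7}$$

If $\delta=0$, this follows from $t_T<y_i=m=y_h<t_S$. If $\delta>0$, then $i\in T\setminus S$ and $h\in S\setminus T$. Condition (3.6) for replacing $h$ by $i$ in $S$ gives

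$$(\kappa_S-1)(y_i-t_S)\le(\kappa_S+1)(t_S-y_h),$$

which is $\eta\ge0$. Replacing $i$ by $h$ in $T$ gives the last inequality of (3.7) in the same way.

The ordinary indices in $T\setminus S$ are at most $i$, and those in $S\setminus T$ are at least $h$. When $\delta>0$ there are $d^+-d^-\ge3$ of them in total. By (3.4) and (3.7),

$$2\delta-\eta\ \ge\ \kappa_T(t_T-m)-\kappa_S(t_S-m)\ \ge\ 3\delta+d^0b(y_n-bm).$$

Thus $d^0b(bm-y_n)\ge\eta+\delta>0$. It follows that $n\notin S$ and $bm-y_n\ge\eta+\delta$.

Let $R=S-h$. By (3.4), $\kappa_R(t_R-m)=\eta$, and $\kappa_R\ge1$ because $k\ge2$. Therefore

$$bt_R-y_n\ \ge\ \eta+\delta\ \ge\ t_R-y_h\ \ge\ 0 .$$

Since $b<1$ and $\eta+\delta>0$, formula (3.5) gives $F_{R+n}>F_{R+h}=F_S$. This contradicts the swap-optimality of $S$. □

**Theorem 3.1** *For a correlation matrix $Q$ satisfying the assumptions of Sect. 1, the following are equivalent.*

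*(a) $Q$ is nearly equicorrelated.*

*(b) $Q$ has no traps.*

*(c) $\mathcal S_{k,Q}$ is piecewise linear-quadratic.*

*(d) A rational algorithm computes $\mathcal S_{k,Q}$.*

*(e) For some, or equivalently every, $\lambda>0$, a rational algorithm computes $\operatorname{prox}_{\lambda\mathcal S_{k,Q}}$.*

*Proof* PLQ functions and piecewise linear maps are computed by rational algorithms. So Lemma 2.2 and Theorem 2.1 show that (b)–(e) are equivalent. By Lemma 3.4, (b) implies (a).

Assume (a), and rescale $Q$ to $I+\gamma aa^T$. If $\gamma=0$, then $F_S=\sum_{i\in S}y_i^2$ and there are no traps. Under (3.3), suppose that $(y,S)$ is a trap. Perturb $y$ so that its entries are distinct and $v_i^T\ne0$ for all supports $T$ and all $i\in T$. By Lemma 3.5, an optimal support is equal or adjacent to $S$, a contradiction. If $b=1$, append a coordinate with $a_{n+1}=y_{n+1}=0$. A trap remains a trap, since the new adjacent supports have values $F_{S-i}<F_S$. This reduces the case $b=1$ to (3.3). □

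**Remark 3.1** Exact computation already fails for the identity matrix with a single correlated pair. It also fails for negative constant correlation, for $Q_{ij}=\rho^{|i-j|}$ with $\rho\neq0$, and for every singular $Q$ satisfying our assumptions. The restriction on $k$ is needed, since for $k=1$ and $k=n-1$ any two supports are adjacent.

## 4 Evaluation and proximal mapping in linear time

We keep the form (3.3). Both tasks are instances of the problem

$$\min_y\ \Phi(y)\equiv s^*(y)+\tfrac12y^T\Lambda y-x^Ty,\qquad\Lambda=\operatorname{diag}(\lambda,\dots,\lambda,\lambda_n)\succeq0 .\tag{4.1}$$

The function $\Phi$ is coercive, and $y$ is a solution if and only if $w=x-\Lambda y$ belongs to $\partial s^*(y)$.

To see the connection, let $\Delta=\operatorname{diag}((1+\gamma a_i^2)^{-1/2})$, so that the correlation matrix is $\Delta Q\Delta$. Given $z$, put $x=\Delta z$. With $\Lambda=0$ we have $\mathcal S_{k,\Delta Q\Delta}(z)=-\min\Phi$. With $\Lambda=\mu\Delta^2$ we have $\operatorname{prox}_{\mu\mathcal S_{k,\Delta Q\Delta}}(z)=\Delta^{-1}w$.

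The vector $w^0=(I+\Lambda Q)^{-1}x$ is computed in $O(n)$ operations by the Sherman–Morrison formula. If $\|w^0\|_0\le k$, then $y=Qw^0$ solves (4.1), by (2.1) and (2.3). **We assume from now on that $\|w^0\|_0>k$.** All optimal supports of a solution $y$ are then nondegenerate. Otherwise Lemma 2.1 gives $y=Qv$ with $v$ $k$-sparse. Since $Q\succ0$, (2.3) would give $\partial s^*(y)=\{v\}$, and hence $w^0=v$.

### 4.1 Reduction to a search along a curve

We first locate $|S^+|$ up to an absolute constant, using two auxiliary equations. For $m\in\mathbb R$ and $\tau\ge0$, put $p=m+\tau$ and $q=m-\tau$, and define

$$W_\tau(\xi)=\operatorname{sgn}(\xi)\min\Bigl\{(|\xi|-\lambda\tau)_+,\frac{|\xi|}{1+\lambda}\Bigr\}.$$

This is the coordinate map of the proximal operator in [4, Theorem 3.1]. It is nondecreasing and 1-Lipschitz. Let

$$\omega_i=W_\tau(x_i-\lambda m)\quad(i<n),\qquad\omega_n=\frac{x_n-\lambda_nbm}{1+\lambda_n},\qquad E(m,\tau)=a^T\omega-\frac m\gamma .$$

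With $\xi_i^+=(x_i-\lambda p)_+$ and $\xi_i^-=(\lambda q-x_i)_+$, we have for $i<n$

$$(\pm\omega_i)_+=\min\Bigl\{\xi_i^\pm,\frac{(\pm(x_i-\lambda m))_+}{1+\lambda}\Bigr\}=\min\{\xi_i^\pm,\tau\}+\frac{(\xi_i^\pm-\tau)_+}{1+\lambda}.\tag{4.2}$$

For $\tau>0$, let

$$U^\pm(m,\tau)=\sum_{i<n}\min\Bigl\{\frac{(\pm\omega_i)_+}\tau,1\Bigr\}=\sum_{i<n}\min\Bigl\{\frac{\xi_i^\pm}\tau,1\Bigr\},\qquad U=U^++U^- .$$

The auxiliary equations are

$$E(m,\tau)=0,\qquad U(m,\tau)=k-\tfrac12 .\tag{4.3}$$

We show that a solution of (4.1) yields an approximate solution of (4.3), and that all approximate solutions have nearly the same $U^+$.

**Lemma 4.1** *Let $k\ge6$, let $y$ solve (4.1), and let $S$ be optimal for $y$. Then there are $m$ and $\tau>0$ with*

$$|E|\le12\tau,\qquad|U-k|\le7,\qquad\bigl|U^+-|S^+|\bigr|\le7 .$$

*Proof* Put $r=y-t_Sa$, $\tau_0=\min_{i\in S}|r_i|>0$ and $\kappa=1/\gamma+k-2$. Then $\kappa\ge\max\{4,2k/3,1/\gamma\}$, and $\kappa_R\ge\kappa$ whenever $|R|\ge k-1$.

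By (3.6), $|r_j|\le(1+2/\kappa)\tau_0$ for $j\notin S$. If $T=S-i+j$ is also optimal, then equality holds in (3.6). The square root there is at least $\kappa_R+a_ia_j$, so $|r_i|\le|r_j|$. Moreover, $\kappa_T(t_T-t_S)=a_jr_j-a_ir_i$ by (3.4). In view of Lemma 3.5, every optimal $T$ therefore satisfies

$$|r_i|\ge\tau_0\ \ (i\in T),\qquad|r_i|\le\Bigl(1+\frac2\kappa\Bigr)\tau_0\ \ (i\notin T),\qquad|t_T-t_S|\le\frac{3\tau_0}\kappa<\tau_0.\tag{4.4}$$

Let $[q,p]$ be the smallest interval containing $t_S\pm\tau_0$ and every $y_j$ whose index is ordinary and is missed by some optimal support. This defines $m$ and $\tau\ge\tau_0$. By (4.4), $|m-t_S|\le\tau_0/\kappa$, and so $|t_T-m|\le4\tau/\kappa$ for all optimal $T$.

Let $T$ be optimal and $i\in T^+$. Then $y_i\ge t_S+\tau_0$ by (4.4). Also $y_i\ge y_j$ whenever $j$ is ordinary and missed by an optimal $T'$, because $|T^+|\le|T'^+|+1$. Hence $y_i\ge p$. Likewise $y_i\le q$ on $T^-$.

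By (2.1), $w=\sum_T\theta_Tv^T$ is a convex combination over optimal supports. Put $\pi_i=\sum_{T\ni i}\theta_T$, so that $\sum_i\pi_i=k$. For ordinary $i$, we have shown that $\pi_i=1$ if $|y_i-m|>\tau$, and $\pi_i=0$ if $|y_i-m|<\tau$. Let $u_i=\pi_i(y_i-m)$. In these two cases, and also when $|y_i-m|=\tau$, direct substitution gives

$$u_i=W_\tau\bigl(u_i+\lambda(y_i-m)\bigr),\qquad\text{whereas}\qquad\omega_i=W_\tau\bigl(w_i+\lambda(y_i-m)\bigr).$$

Since $W_\tau$ is nondecreasing and 1-Lipschitz, $\omega_i$ lies between $u_i$ and $w_i$. Furthermore,

$$\sum_{i<n}|w_i-u_i|\le k\max_T|t_T-m|\le6\tau .$$

If $\omega$ is replaced by $u$, then $U^+$ becomes $\sum_T\theta_T|T^+|$, which is within 1 of $|S^+|$, and $U$ becomes $k-\pi_n$. The replacement changes each by at most 6. This proves the last two bounds.

Finally, $|v_n^T-(y_n-bm)|\le2\tau$ for all optimal $T$. For $n\in T$ this follows from $|t_T-m|\le\tau$, and for $n\notin T$ from (4.4). The number $\omega_n$ is a convex combination of $w_n$ and $y_n-bm$, so $|\omega_n-w_n|\le2\tau$. Also $|a^Tw-m/\gamma|\le\max_T|t_T-m|/\gamma\le4\tau$. Altogether, $|E|\le6\tau+2\tau+4\tau$. □

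**Lemma 4.2** *Let $(m^*,\tau^*)$ solve (4.3), let $y$ solve (4.1), and let $S$ be optimal for $y$. Then $\bigl||S^+|-U^+(m^*,\tau^*)\bigr|\le27$.*

*Proof* Both numbers lie in $[0,k]$, so we may assume that $k\ge6$. Consider two points $(m,\tau)$ and $(m',\tau')$ with $\tau\ge\tau'>0$, and mark quantities at the second by primes. We claim that

$$U^\pm-U'^\pm\le|E-E'|/\tau .\tag{4.5}$$

By symmetry it suffices to treat the plus sign, and we may assume that $U^+>U'^+$. Since $\tau\ge\tau'$, this forces $p<p'$, and therefore $m<m'$ and $q<q'$. By (4.2), $(-\omega_i)_+\le(-\omega_i')_+$ for $i<n$. The last expression in (4.2) is nondecreasing in $\tau$ for fixed $\xi_i^+$, and $\xi_i^+\ge\xi_i'^+$. Hence

$$(\omega_i)_+-(\omega_i')_+\ \ge\ \min\{\xi_i^+,\tau\}-\min\{\xi_i'^+,\tau\}\ \ge\ \tau\Bigl(\min\Bigl\{\frac{\xi_i^+}\tau,1\Bigr\}-\min\Bigl\{\frac{\xi_i'^+}{\tau'},1\Bigr\}\Bigr).$$

The remaining part $b\omega_n-m/\gamma$ of $E$ decreases with $m$. Summing gives $E-E'\ge\tau(U^+-U'^+)$, which proves (4.5).

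Apply (4.5) to $(m^*,\tau^*)$ and the point of Lemma 4.1, in the appropriate order. Both differences $U^\pm-U'^\pm$ are at most 12, and their sum is at least $-7.5$. So $|U^+-U'^+|\le19.5$, and Lemma 4.1 completes the proof. □

### 4.2 Solving the auxiliary equations

We use the following tool. Suppose that a function of one variable is given as an affine function plus $N$ piecewise linear terms with one breakpoint each, and that it is monotone and has a root on a given interval. Then a root is found in $O(N+1)$ operations. This is the root search of [4, Sect. 2.2.2] with the median breakpoint as pivot [6, 7].

**Lemma 4.3** *System (4.3) has a solution, and one can be found in $O(n)$ operations.*

*Proof* By (4.2), $E$ is strictly decreasing in each of the variables $p$ and $q$. For every $\tau\ge0$ it has a unique root $m(\tau)$. Along this curve $p$ increases and $q$ decreases, since otherwise both would move in the same direction and $E$ would change. Thus the curve is continuous, and the four *levels*

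$$\ell_1=\lambda p,\qquad\ell_2=\lambda p+\tau,\qquad\ell_3=\lambda q,\qquad\ell_4=\lambda q-\tau$$

are monotone along it.

At $\tau=0$, the equation $E=0$ gives $(I+\Lambda Q)\omega=x$, so $\omega=w^0$. This vector has at least $k$ nonzero ordinary entries, so $U\ge k$ on the curve for small $\tau>0$. At $\bar\tau=\sum_{i<n}|x_i-\lambda m(0)|$ we have $U\le1$. Starting from the arc over $[0,\bar\tau]$, whose ends are found by root search, we maintain an arc across which $U-k+\frac12$ changes sign.

By (4.2), each of $E$ and $\tau U$ is an affine function of $(m,\tau)$ plus a linear combination of the terms $(x_i-\ell_\nu)_+$. Call such a term *open* if $x_i$ lies strictly between the values of $\ell_\nu$ at the ends of the arc. Let $\Pi$ be the polyhedron on which $\tau$ and each level lie between their end values. It contains the arc, and the terms that are not open are affine on it. We store these only through their sums.

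Suppose that $N$ terms are open. Choose a level $\ell_\nu$ with the most open terms, and let $\zeta$ be a median of their $x_i$. The line $\ell_\nu=\zeta$ meets the arc. Along this line $p$ and $q$ do not move in opposite directions, so $E$ is strictly monotone on it. A root search on its intersection with $\Pi$ finds the crossing point in $O(N)$ operations. We evaluate $U$ there, and either stop or keep the subarc with the sign change.

This step closes at least $N/8$ terms, so the total cost is $O(n)$. When no term is open, the arc is a segment on which $\tau(U-k+\frac12)$ is affine, and interpolation gives the solution. At that stage the left end has $\tau>0$, since otherwise $U$ would be constant on the arc. □

### 4.3 Solving the remaining quadratic programs

A *signed support* is a support $S$ with a sign attached to each index. We write $S^\pm$ for its ordinary indices of each sign. Its *cone* consists of the $y$ for which $S$ is swap-optimal and $v^S(y)$ has these signs, with zeros allowed. By Theorem 3.1 and Lemma 2.2, $s^*=\frac12F_S$ on this cone. The next proof is a nested median search, in the spirit of [14].

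**Lemma 4.4** *The function $\Phi$ can be minimized over the cone of a signed support in $O(n)$ operations.*

*Proof* Write $r_i=\pm(\alpha^\pm+\xi_i)$ for $i\in S^\pm$, with variables $\alpha^\pm\ge0$ and $\xi_i\ge0$. Let $z_1=\sum_{S^+}\xi_i$ and $z_2=\sum_{S^-}\xi_i$, where an empty sum is fixed at zero. Then $t=t_S=\gamma\sum_{i\in S}a_ir_i$ is linear in $(\alpha^+,\alpha^-,z_1,z_2,r_n)$, and $y_i=r_i+a_it$ on $S\cup\{n\}$. Confine the other $y_j$ to an interval $[z_3,z_4]$ with variable ends.

Condition (3.6) says that $r_j\in r_iI_{ij}$, where the interval $I_{ij}$ contains 0 and depends only on which of $i,j$ are ordinary. It therefore suffices to impose (3.6) with $r_i$ replaced by $\pm\alpha^\pm$ for $i\in S^\pm$, and with $r_j$ replaced by $z_3-t$ and $z_4-t$ for ordinary $j\notin S$. Every point of the cone arises in this way, by taking $\alpha^\pm,z_3,z_4$ to be the extreme values. With the signs fixed, this leaves a bounded number of linear constraints on the seven variables $(\alpha^+,\alpha^-,r_n,z_1,\dots,z_4)$.

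We have $F_S=\sum_{i\in S}r_i^2+t^2/\gamma$, and the objective is convex in all the variables jointly. Minimizing out the $\xi_i$ and the confined $y_j$ leaves a convex function of the seven variables. It is a quadratic polynomial plus $\sum_{\nu=1}^4g_\nu(z_\nu)$, where

$$g_1(z)=\min\Bigl\{\sum_{i\in S^+}\Bigl(\frac{1+\lambda}2\xi_i^2-x_i\xi_i\Bigr):\xi\ge0,\ \sum_{i\in S^+}\xi_i=z\Bigr\},$$

and $g_2$ is defined likewise from $S^-$ and $-x$. For $\lambda>0$,

$$g_3(z)=\frac1{2\lambda}\sum_j(\lambda z-x_j)_+^2,\qquad g_4(z)=\frac1{2\lambda}\sum_j(x_j-\lambda z)_+^2,$$

with sums over ordinary $j\notin S$. For $\lambda=0$, the functions $g_3,g_4$ are linear.

The minimizer defining $g_1$ is $\xi_i=(x_i-c)_+/(1+\lambda)$ for a threshold $c$. Thus each $g_\nu$ is piecewise quadratic, with breakpoints ordered like the corresponding $x_i$ or in reverse. Each piece is determined by the number, the sum and the sum of squares of the $x_i$ on one side of a threshold. We keep these three quantities for discarded breakpoints. A piece bordering the median remaining breakpoint can then be computed in time linear in the number of remaining breakpoints.

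Choose the $g_\nu$ with the most remaining breakpoints, and restrict $z_\nu$ to such a piece, of positive length. The restricted problem has one fewer piecewise term, and we solve it recursively. If its solution has $z_\nu$ interior to the piece, then that solution is optimal by convexity. If $z_\nu$ is an endpoint, convexity shows that some optimal $z_\nu$ lies at or beyond that endpoint. If the piece is infeasible, a linear program of bounded size tells on which side the feasible set lies. In the last two cases we discard at least half of the breakpoints of $g_\nu$.

With no breakpoints left, the problem is a convex quadratic program of bounded size that is bounded below, and it is solved by enumerating active sets. The cost with $d\le4$ piecewise terms and $N$ breakpoints therefore satisfies

$$C_d(N)\le C_{d-1}(N)+O(N)+C_d(\lfloor7N/8\rfloor),\qquad C_0(N)=O(1),\quad C_d(0)=O(1).$$

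Hence $C_4(N)=O(N+1)$. Two root searches for the thresholds recover the $\xi_i$. Each confined $y_j$ is found by minimizing $\frac\lambda2y_j^2-x_jy_j$ over $[z_3,z_4]$. □

> **Algorithm 1: Solving (4.1)**
>
> 1. Compute $w^0$. If $\|w^0\|_0\le k$, return $y=Qw^0$.
> 2. Find a solution $(m^*,\tau^*)$ of (4.3).
> 3. Consider all integers $j,l\ge0$ with $|j-U^+(m^*,\tau^*)|\le27$ and $j+l\in\{k-1,k\}$. Let $S^+$ index the $j$ largest and $S^-$ the $l$ smallest ordinary entries of $x$, with ties broken by a fixed order. If $j+l=k-1$, add the index $n$, once with each sign.
> 4. Minimize $\Phi$ over the cone of each of these signed supports, and return the best point.

**Theorem 4.1** *Let $Q$ be a nearly equicorrelated matrix and $\mu>0$. Then $\mathcal S_{k,Q}$ and $\operatorname{prox}_{\mu\mathcal S_{k,Q}}$ can be evaluated at any point by a deterministic rational algorithm in $O(n)$ operations. The implied constant is absolute.*

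*Proof* If $\gamma=0$, use the algorithms of [4] with median pivots. If $b=1$, append a coordinate to (4.1) with $a_{n+1}=x_{n+1}=0$ and $\lambda_{n+1}=1$. The new conjugate is at least the old one, with equality when $y_{n+1}=0$, so the problem is unchanged. We may therefore assume (3.3).

The first two terms of $\Phi$ are symmetric in the ordinary coordinates. By the rearrangement inequality, some solution $y$ has these coordinates ordered like those of $x$. Unless Step 1 returns, this $y$ has an optimal support whose sets $S^+$ and $S^-$ are an initial and a final segment of that order. By Lemma 4.2, the corresponding signed support appears in Step 3. So Algorithm 1 is correct.

Step 3 produces a bounded number of signed supports, each by linear-time selection [6]. Lemmas 4.3 and 4.4 give the running time. The only square roots needed are those in the rescaling and in (3.6), and they depend only on $\rho$, $\sigma$ and $k$. □

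## 5 Application to sparse least squares

Consider minimizing $\frac12\|Ax-d\|_2^2$ subject to $\|x\|_0\le k$. Suppose that $A^TA\succeq cQ$ for some $c>0$ and a nearly equicorrelated $Q$. Then $f(x)=\frac12\|Ax-d\|_2^2-\frac c2x^TQx$ is convex and smooth, and

$$\min_x\ f(x)+c\,\mathcal S_{k,Q}(x)$$

is a convex relaxation. By Theorem 4.1, FISTA [5] can be applied to it with exact proximal steps of cost $O(n)$.

For $Q=(1-\rho)I+\rho ee^T$, convexifying only the multiple of the identity gives the convex minorant

$$(1-\rho)\mathcal S_k(x)+\tfrac\rho2(e^Tx)^2\le\mathcal S_{k,Q}(x).$$

The inequality can be strict, so the new envelope is not simply $\mathcal S_k$ plus a quadratic. Take $k=2$, $\rho=\frac12$ and $x=(1,1,-1,0)$. The left side is $11/8$, while $\mathcal S_{2,Q}(x)=3/2$. The upper bound on $\mathcal S_{2,Q}(x)$ follows by averaging $(2,0,-1,0)$ and $(0,2,-1,0)$. The lower bound follows by evaluating $x^Ty-s^*(y)$ at $y=(\frac32,\frac32,0,0)$.

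## 6 Concluding remarks

The exact linear-time computation of the sparse envelope extends to the nearly equicorrelated matrices, and for all other correlation matrices considered here no rational algorithm exists. The negative result concerns exact arithmetic and does not exclude efficient approximation. The classification and the linear-time evaluation carry over to arbitrary positive diagonals by rescaling. Our proximal algorithm uses the unit diagonal, and we do not know whether linear time is possible after an arbitrary rescaling.
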